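# The price of reusing one private release per client beyond least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least squares, each client can send one noisy copy of its sample, and the server can then form an unbiased gradient at every model, with polynomial variance. We determine how far this extends to other losses when neighboring inputs are feature vectors at Euclidean distance at most one. For every Lipschitz function $f$, we find the exact exponent of the number of clients needed to evaluate the average of $f(\langle\beta,x_i\rangle)$ at a model $\beta$ chosen after the data are released. The answer depends only on the bandwidth needed to approximate $f$, and it has four phases. In one phase Gaussian noise is optimal among all mechanisms. In another, the optimum is attained by a cosine modulation with a public frequency and phase. When $1\ll\log(1/\delta)\ll d$, unbiased gradients of the logistic or hinge loss need variance $\delta^{-1+o(1)}$, and one-shot logistic regression needs $\delta^{-1+o(1)}$ clients. This is the cost of publishing each raw sample with probability $\delta$.

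## 1 Introduction

A client that owns a single record would like to privatize it once and go offline. Vepakomma, Reisizadeh, Horváth and Dahleh [VRHD26] show how to do this for least squares. Their clients send a cosine-modulated feature vector with Gaussian noise. The server debiases the messages and obtains a gradient with variance polynomial in $d$ and $\log(1/\delta)$. The features need no clipping, because privacy is required only between vectors at distance at most one.

The debiasing relies on the gradient being a polynomial in the features. *How many clients does the same approach need for another loss, if the client may use any private mechanism?*

Let $\tau$ be the bandwidth needed to approximate the loss, or its derivative, to the required accuracy. Let $B$ bound the norm of the model, and put $u=B\tau/\varepsilon$. Theorem 3.1 gives the following answer.

| Regime | Range | Clients necessary and sufficient | An optimal release |
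|---|---|---|---|
| $1\ll\log(1/\delta)\ll d$ | $u\le 1/\sqrt2$ | $\delta^{-2u^2+o(1)}$ | Gaussian noise |
| $1\ll\log(1/\delta)\ll d$ | $u\ge 1/\sqrt2$ | $\delta^{-1+o(1)}$ | Gaussian noise, and the raw sample with probability $\delta/2$ |
| $1\ll d\ll\log(1/\delta)$ | $0<u\le 1$ | $(1+u^2)^{d+o(d)}$ | Euclidean Laplace noise |
| $1\ll d\ll\log(1/\delta)$ | $u\ge 1$ | $(2u)^{d+o(d)}$ | Laplace noise and one noisy cosine |

Least squares corresponds to $u=0$. The lower bounds come from replacing every posterior distribution of a sample by its symmetric decreasing rearrangement. This preserves an averaged form of privacy and can only concentrate the posterior, so it reduces arbitrary mechanisms to a radial problem.

Section 2 gives definitions and earlier work. Section 3 states the main theorem and builds the releases. Sections 4 and 5 prove the lower bound. Sections 6–8 treat gradients and learning, concentrated privacy, and examples.

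## 2 Preliminaries

We first fix the model and the measure of smoothness in which the answer is expressed.

### 2.1 Differential privacy

Write $|x|$ for the Euclidean norm and $\mathbb B_r$ for the centered ball of radius $r$ in $\mathbb R^d$. We use the adjacency of [VRHD26], a form of metric privacy [CABP13]. Labels are public and are suppressed until Section 6.

**Definition 2.1.** A *release* is a Markov kernel $Q$ from $\mathbb R^d$ to a standard Borel space. It is *private* if $Q_x(S)\le e^\varepsilon Q_{x'}(S)+\delta$ for all measurable $S$ and all $|x-x'|\le1$.

**Definition 2.2.** In a *one-shot protocol*, each of $K$ clients independently applies its own private release to its sample $x_i$. A shared random seed is allowed and counts as part of every message. The server is then given $\beta\in\mathbb B_B$ and outputs $\widehat F_\beta$. Let $K^*$ be the least $K$ for which some protocol satisfies
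$$\mathbb E\Big(\widehat F_\beta-\frac1K\sum_{i=1}^K f(\langle\beta,x_i\rangle)\Big)^2\le\eta^2\qquad\text{for all }x_1,\dots,x_K\in\mathbb R^d,\ \beta\in\mathbb B_B .$$

The function $f$ and the positive numbers $\varepsilon,B,\eta$ are fixed. Put $\ell=\log(1/\delta)$ and $m=\min\{d,\ell\}$. We let $m\to\infty$ in one of two regimes, each with its own exponent.

- **Regime I:** $\ell/d\to0$, and $\mathcal E(u)=\min\{2u^2,1\}\,\ell$.
- **Regime II:** $\ell/d\to\infty$ or $\delta=0$, and $\mathcal E(u)=d\log\Psi(u)$. Here $\Psi(u)=1+u^2$ for $u\le1$ and $\Psi(u)=2u$ for $u\ge1$.

Constants $c,C$ may depend on fixed quantities, but never on $d$, $\delta$ or the protocol.

We use two standard noise laws. Adding $\mathcal N(0,\sigma^2I)$ satisfies $\rho$-zCDP with $\rho=1/(2\sigma^2)$, and $\rho$-zCDP implies privacy with $\varepsilon=\rho+2\sqrt{\rho\ell}$ [BS16]. Hence $\sigma^2=(2+o(1))\ell/\varepsilon^2$ suffices.

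Adding noise with the Euclidean Laplace density $\pi_\lambda(x)\propto e^{-\lambda|x|}$ is $(\lambda,0)$-private. If $N\sim\pi_\lambda$, then $\lambda|N|\sim\mathrm{Gamma}(d)$. Also $N$ has the law of $\sqrt\Xi\,G/\lambda$ with independent $\Xi\sim\chi^2_{d+1}$ and $G\sim\mathcal N(0,I)$. Its characteristic function is
$$\varphi_\lambda(\omega)=(1+|\omega|^2/\lambda^2)^{-(d+1)/2}.$$

### 2.2 Learning without interaction

Deconvolution of a known noise law is classical [Ste89, SC90]. The closest work on our task is by Dufraiche, Mangold, Perrot and Tommasi [DMPT26]. They obtain unbiased gradients from one Gaussian release for a class of smooth losses and compute the variance. These results analyze a given mechanism, whereas we optimize over all mechanisms.

Under ordinary local privacy, all inputs are neighbors. In that model, Zheng, Mou and Wang [ZMW17] solve one-shot logistic regression on the unit ball by polynomial approximation. Dagan and Feldman [DF20] prove a lower bound of $\exp(cd^{0.16})$ for a specially built convex loss. Edmonds, Nikolov and Ullman [ENU20] characterize linear queries by a factorization norm. These lower bounds use a likelihood ratio that is bounded over the whole domain, which Definition 2.1 does not provide. We borrow the use of a dual witness from [ENU20] and of a hidden direction from [DKS17].

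Reductions to symmetric monotone noise are known for additive mechanisms [GV16, MDA26]. Wei, Bienstock and Polychroniadou [WBP26] prove high-dimensional optimality of the Gaussian among additive noises. We know of no earlier lower bound for Definition 2.2 that covers all releases.

### 2.3 Bandwidth

Let $\hat h(s)=\int e^{-isr}h(r)\,dr$, and let $\check h$ denote the inverse transform. A function of polynomial growth has *bandwidth at most $\tau$* if its distributional Fourier transform is supported in $[-\tau,\tau]$. Such a function extends to an entire function. Define
$$A_\tau(f)=\inf\{\|f-g\|_\infty: g\text{ has bandwidth at most }\tau\},\qquad \tau_\eta=\inf\{\tau>0:A_\tau(f)<\eta\}.$$
For Lipschitz $f$, convolution with a band-limited kernel gives $A_\tau(f)\le C/\tau$, so $\tau_\eta$ is finite.

Let $\mathcal H_\tau$ be the space of real functions $h$ with $\hat h\in C_c^\infty(\mathbb R\setminus[-\tau,\tau])$. They decay rapidly and have integral zero. A real function has bandwidth at most $\tau$ exactly when it is orthogonal to $\mathcal H_\tau$.

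**Lemma 2.3 (Duality).** If $A_\tau(f)>\eta$, then some $h\in\mathcal H_\tau$ has $\|h\|_1=2$ and $\int fh>2\eta$.

*Proof.* Otherwise the functional $h\mapsto\int fh$ has norm at most $\eta$ on $\mathcal H_\tau\subset L^1$. By Hahn–Banach it is represented by some $r$ with $\|r\|_\infty\le\eta$. Then $f-r$ has bandwidth at most $\tau$, a contradiction. ∎

## 3 One private release per client

This section states the main result and proves its upper bounds.

**Theorem 3.1.** Let $f$ be Lipschitz, $\tau>0$ and $u=B\tau/\varepsilon$. In either regime:

(a) If $A_\tau(f)<\eta$, then $\log K^*\le\mathcal E(u)+o(m)$.

(b) If $A_\tau(f)>\eta$, then $\log K^*\ge\mathcal E(u)-o(m)$.

Consequently,
$$\log K^*=\mathcal E(B\tau_\eta/\varepsilon)+o(m)$$
unless the monotone function $\tau\mapsto A_\tau(f)$ equals $\eta$ on an interval. This excludes at most countably many $\eta$.

For (a), choose $g$ of bandwidth at most $\tau$ with $\|f-g\|_\infty<\eta$. Say that a release has *cost $V$* if it yields an unbiased estimate of $g(\langle\beta,x\rangle)$ with variance at most $V$, for all $x$ and all $\beta\in\mathbb B_B$. Averaging over clients gives squared error at most $\|f-g\|_\infty^2+V/K$, so $K^*\le1+CV$. The same holds with $f$ in place of $g$.

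Fix $\tau'>\tau$ and put $t=B\tau'$. Fix a real even $\chi\in C_c^\infty(-\tau',\tau')$ that equals $1$ near $[-\tau,\tau]$. Then $g=g*\check\chi=f*\check\chi+(g-f)*\check\chi$, so $g$ is Lipschitz. We also use a consequence of Cauchy–Schwarz and Plancherel:
$$\|\kappa\|_1^2\le\int\big(|\hat\kappa|^2+|\hat\kappa'|^2\big).\tag{1}$$

### 3.1 Unmodulated releases

Three of the four phases need only familiar mechanisms.

**Lemma 3.2.**

(i) Adding $\mathcal N(0,\sigma^2I)$ with $\sigma\ge1$ has cost $C\sigma^6e^{\sigma^2t^2}$.

(ii) Adding noise from $\pi_\lambda$ has cost $Cd^3(1+t^2/\lambda^2)^d$.

(iii) For $0<\delta\le1/2$, some private release has cost $C\ell/\delta$ for $f$ itself.

*Proof.* For (i) and (ii), let $Y=x+N$, where $N$ has characteristic function $\varphi$. Put $\hat\kappa(s)=\chi(s)/\varphi(s\beta)$ and $T=(g*\kappa)(\langle\beta,Y\rangle)$. Taking Fourier transforms shows that $\mathbb E\,\kappa(\cdot+\langle\beta,N\rangle)=\check\chi$, so $T$ is unbiased. Moreover,
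$$\operatorname{Var}T\le \operatorname{Lip}(g)^2\,\|\kappa\|_1^2\ \mathbb E\langle\beta,N\rangle^2.$$
Both bounds now follow from (1).

For (iii), send an $(\varepsilon,\delta/2)$-private Gaussian release $Y$. Independently, with probability $\delta/2$, also send $x$. The estimate
$$f(\langle\beta,Y\rangle)+\tfrac2\delta\mathbf 1\{x\text{ was sent}\}\big(f(\langle\beta,x\rangle)-f(\langle\beta,Y\rangle)\big)$$
is unbiased, with variance at most $2\operatorname{Lip}(f)^2B^2\sigma^2/\delta$. ∎

### 3.2 Modulated release

In [VRHD26] the phase is uniform and is not transmitted. The law of the cosine therefore does not depend on $x$. We publish the phase and randomize the frequency, as in random Fourier features [RR07]. The server can then shift a high frequency down to one that the Laplace noise damps less.

Suppose $t>\varepsilon$. Fix $0<\lambda<\varepsilon$ and put $z=t/\lambda>1$.

> **Algorithm 1: Client protocol**
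> 1. Independently draw $N\sim\pi_\lambda$, $\ \omega\sim\mathcal N(0,\frac{t^2-\lambda^2}{d}I)$, $\ \phi\sim\mathrm{Unif}[0,2\pi]$, and a scalar Laplace variable $\zeta$ of scale $2/(\varepsilon-\lambda)$.
> 2. Set $Y=x+N$ and $Y_0=\cos(\langle\omega,x\rangle+\phi)+\zeta$.
> 3. Send $(Y,Y_0,\omega,\phi)$.

This release is $(\varepsilon,0)$-private by composition.

Write $g=g_0+g_1$, where $g_0$ is the convolution of $g$ with a real Schwartz kernel of integral one and bandwidth at most $\lambda/(2B)$. Then $g_1$ has bandwidth at most $\tau$, and it is bounded because $g$ is Lipschitz. Put $D(\xi)=\mathbb E_\omega\,\varphi_\lambda(\xi-\omega)^2$.

> **Algorithm 2: Server protocol, for one message and a given $\beta$**
> 1. Estimate $g_0(\langle\beta,x\rangle)$ from $Y$ by Lemma 3.2(ii). Call the result $T_0$.
> 2. Set $M=2Y_0\,e^{-i(\langle\omega,Y\rangle+\phi)}$ and $\hat\kappa_\omega(s)=\chi(s)\,\varphi_\lambda(s\beta-\omega)/D(s\beta)$.
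> 3. Set $T_1=M\cdot(g_1*\kappa_\omega)(\langle\beta,Y\rangle)$ and output $T_0+\operatorname{Re}T_1$.

**Lemma 3.3.** The modulated release has cost $Cd^3(2z)^d$.

*Proof.* Averaging over $\phi$ and $\zeta$ gives $\mathbb E[M\mid\omega,N]=e^{-i\langle\omega,N\rangle}$ and $\mathbb E[|M|^2\mid\omega,N]\le C$. The function $\mathbb E[e^{-i\langle\omega,N\rangle}\kappa_\omega(\cdot+\langle\beta,N\rangle)]$ has Fourier transform
$$\mathbb E_\omega[\varphi_\lambda(s\beta-\omega)\hat\kappa_\omega(s)]=\chi(s).$$
Hence $\mathbb ET_1=g_1(\langle\beta,x\rangle)$.

We next bound $D(\xi)$ for $|\xi|\le t$, using the Gaussian test channel of rate–distortion theory. Let $r=1-z^{-2}$, so that $\omega\sim\mathcal N(0,rt^2I/d)$. Let $\omega'\sim\mathcal N(r\xi,r\lambda^2I/d)$. Then
$$\mathbb E|\xi-\omega'|^2=z^{-4}|\xi|^2+r\lambda^2\le\lambda^2,\qquad \mathrm{KL}(\omega'\|\omega)=d\log z-\frac{dr}2+\frac{dr|\xi|^2}{2t^2}\le d\log z .$$
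The Gibbs variational inequality and Jensen's inequality give
$$\log D(\xi)\ge-(d+1)\,\mathbb E\log\big(1+|\xi-\omega'|^2/\lambda^2\big)-d\log z\ge-(d+1)\log2-d\log z .$$

The gradients of $\log\varphi_\lambda$ and $\log D$ are bounded by $(d+1)/\lambda$. So (1) gives
$$\mathbb E|T_1|^2\le C\,\mathbb E\|\kappa_\omega\|_1^2\le Cd^2\int_{-\tau'}^{\tau'}\frac{ds}{D(s\beta)}\le Cd^2(2z)^d .$$
Finally, Lemma 3.2(ii), applied to $g_0$ with $\lambda$ in place of $t$, gives $\operatorname{Var}T_0\le Cd^32^d$. ∎

*Proof of Theorem 3.1(a).* In Regime I use the better of Lemma 3.2(i) and (iii). Neither bound depends on $d$. In Regime II use Lemma 3.2(ii) if $u\le1$ and Lemma 3.3 if $u>1$. Then let $\tau'\downarrow\tau$ and $\lambda\uparrow\varepsilon$. ∎

## 4 Information at high frequencies

We now bound how much any release can reveal about a typical high frequency of its input.

**Setup.** Fix a small $\gamma\in(0,1)$ and put $\bar\varepsilon=\varepsilon+2\gamma$. Let $Q$ be a private release with a jointly measurable density $q(w\mid x)$. Draw $X\sim\pi_\gamma$ and $W\sim Q_X$, and let $p_W$ be the posterior density of $X$. Define
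$$\Gamma(\omega)=\mathbb E\,\big|\mathbb E[e^{i\langle\omega,X\rangle}\mid W]\big|^2 .$$
For a probability density $p$, with $U$ uniform on $\mathbb B_1$, put
$$\Delta(p)=\mathbb E_U\!\int\big(p(x)-e^{\varepsilon+\gamma}p(x+U)\big)_+dx,\qquad J_a(p)=\iint e^{-a|x-x'|^2/2}p(x)p(x')\,dx\,dx' .$$
Let $p^*$ be the radial nonincreasing function whose superlevel sets have the same volumes as those of $p$. The Riesz inequality [LL01, Theorem 3.7] states that, for nonnegative functions vanishing at infinity,
$$\iint f_1(x)f_2(x-x')f_3(x')\,dx\,dx'\le\iint f_1^*(x)f_2^*(x-x')f_3^*(x')\,dx\,dx'.$$

**Lemma 4.1 (Rearranging the posterior).** We have $\mathbb E\Delta(p_W^*)\le\delta$. For every $a>0$,
$$\mathbb E_{\omega\sim\mathcal N(0,aI)}\Gamma(\omega)\le\mathbb EJ_a(p_W^*).$$

*Proof.* Let $j(w,x)=\pi_\gamma(x)q(w\mid x)$. Since $\pi_\gamma(x)\le e^\gamma\pi_\gamma(x+U)$,
$$\big(j(w,x)-e^{\varepsilon+\gamma}j(w,x+U)\big)_+\le\pi_\gamma(x)\big(q(w\mid x)-e^\varepsilon q(w\mid x+U)\big)_+ .$$
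Integrating and using privacy gives $\mathbb E\Delta(p_W)\le\delta$. Next,
$$1-\Delta(p)=\frac1{\operatorname{vol}\mathbb B_1}\int_0^\infty\!\!\iint\mathbf 1\{p(x)>s\}\,\mathbf 1\{|x-x'|\le1\}\,\mathbf 1\{p(x')>se^{-\varepsilon-\gamma}\}\,dx\,dx'\,ds .$$
The Riesz inequality at each level $s$ gives $\Delta(p^*)\le\Delta(p)$.

The Gaussian average of $\Gamma$ equals $\mathbb EJ_a(p_W)$, and $J_a(p)\le J_a(p^*)$ by the Riesz inequality again. ∎

**Lemma 4.2 (Comparison with Laplace noise).** Let $p$ be a radial nonincreasing density, $\theta\in(0,1)$ and $\lambda=\bar\varepsilon/\theta$. For every $R>0$,
$$p(\mathbb B_R)\le Cd^2\big[\Delta_\theta(p)+\pi_\lambda(\mathbb B_R)\big],\qquad\text{where } \Delta_\theta(p)=\frac{\Delta(p)}{(1-\theta^2)^{(d+1)/2}} .$$
The constant depends only on $\varepsilon$ and $\gamma$.

*Proof.* Regard $p$ also as a function of the radius, and let
$$S=\{x\ne0:\ p(|x|+\theta)\le e^{-\bar\varepsilon}p(|x|)\}.$$
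If $x\in S$ and $\langle U,x/|x|\rangle\ge\theta$, the integrand of $\Delta(p)$ is at least $(1-e^{-\gamma})p(x)$. The condition on $U$ has probability at least
$$\frac12\int_\theta^1s(1-s^2)^{(d-1)/2}ds=\frac{(1-\theta^2)^{(d+1)/2}}{2(d+1)} .$$
Hence $p(S)\le Cd\,\Delta_\theta(p)$.

For nonzero $x\in\mathbb B_R\setminus S$, monotonicity gives $p(x)\le e^{\bar\varepsilon}p((1+\theta/R)x)$. Put $\Phi(R)=(\lambda R)^de^{-\lambda R}/d!$. Integrating over $\mathbb B_R$ yields
$$p(\mathbb B_R)\le p(S)+\frac{\Phi(R)}{\Phi(R+\theta)}\,p(\mathbb B_{R+\theta}).\tag{2}$$
The function $\Phi$ increases on $[0,d/\lambda]$. It satisfies $\Phi(d/\lambda)\ge1/(e\sqrt d)$ and $\Phi(R)\le\pi_\lambda(\mathbb B_R)$. In particular, the lemma is trivial for $R>d/\lambda$.

For $R\le d/\lambda$, let $n$ be the least integer with $R+n\theta>d/\lambda$. Then $n\le d/\bar\varepsilon+1$ and $\Phi(R+n\theta)\ge e^{-\bar\varepsilon}\Phi(d/\lambda)$. Iterating (2) $n$ times gives
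$$p(\mathbb B_R)\le n\,p(S)+\frac{\Phi(R)}{\Phi(R+n\theta)}\le Cd^2\Delta_\theta(p)+C\sqrt d\,\pi_\lambda(\mathbb B_R).\qquad∎$$

**Theorem 4.3.** Fix $0<t_0<t_1$ and $0<v<t_0/\varepsilon$. There is $\gamma>0$ such that, in either regime and uniformly over $Q$ and $t\in[t_0,t_1]$,
$$\overline\Gamma(t):=\frac1{\operatorname{vol}\mathbb B_t}\int_{\mathbb B_t}\Gamma\ \le\ d^{C}e^{-\mathcal E(v)+o(m)} .$$

*Proof in Regime I.* By Stirling's formula, the uniform density on $\mathbb B_t$ is at most $C\sqrt d$ times the density of $\mathcal N(0,t^2I/d)$. Given $W$, draw $Z,Z'$ independently from $p_W^*$. Lemma 4.1 gives
$$\overline\Gamma(t)\le C\sqrt d\ \mathbb E\,e^{-t^2|Z-Z'|^2/(2d)}.$$

The directions of $Z$ and $Z'$ are independent and uniform. Their inner product exceeds $\gamma$ with probability at most $e^{-\gamma^2d/2}$. Otherwise $|Z-Z'|^2\ge(1-\gamma)(|Z|^2+|Z'|^2)$. Conditional independence and Jensen's inequality now give
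$$\overline\Gamma(t)\le C\sqrt d\,\big(e^{-\gamma^2d/2}+\mathbb Ee^{-k\Lambda}\big),$$
where
$$\Lambda=\frac{\bar\varepsilon^2|Z|^2}{2(1-\gamma)^2d},\qquad k=\min\Big\{1,\frac{2(1-\gamma)^3t^2}{\bar\varepsilon^2}\Big\}.$$

For $0<s\le\ell$, apply Lemma 4.2 with $\theta=\sqrt{2s/d}$ and average over $W$. The event $\Lambda\le s$ is the event $|Z|\le(1-\gamma)d/\lambda$. By the Gamma lower tail, this ball has $\pi_\lambda$-mass at most $e^{-\gamma^2d/2}$. Since $\ell=o(d)$, we get, uniformly in $s$,
$$\mathbb P(\Lambda\le s)\le Cd^2\big[\delta(1-2s/d)^{-(d+1)/2}+e^{-\gamma^2d/2}\big]\le Cd^2e^{s-\ell+o(\ell)} .$$
Because $k\le1$, it follows that
$$\mathbb Ee^{-k\Lambda}\le e^{-k\ell}+\int_0^\ell ke^{-ks}\,\mathbb P(\Lambda\le s)\,ds\le Cd^2e^{-k\ell+o(\ell)}.$$
For small $\gamma$ we have $k\ge\min\{2v^2,1\}$, as required.

*Proof in Regime II.* Take $\theta=1-\gamma$ and $\lambda=\bar\varepsilon/\theta$. Integrating Lemma 4.2 over level sets gives
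$$\int\psi\,p\le Cd^2\Big(\Delta_\theta(p)+\int\psi\,\pi_\lambda\Big)$$
for every radial nonincreasing $\psi$ with values in $[0,1]$.

Convolutions of radial nonincreasing functions are radial nonincreasing. We may therefore apply this bound first to $\psi=e^{-a|\cdot|^2/2}*p$ and then to $\psi=e^{-a|\cdot|^2/2}*\pi_\lambda$. The result is $J_a(p)\le Cd^4(\Delta_\theta(p)+J_a(\pi_\lambda))$. By Lemma 4.1,
$$\mathbb E_{\omega\sim\mathcal N(0,aI)}\Gamma(\omega)\le C^d\delta+Cd^4\,\mathbb E_{\omega\sim\mathcal N(0,aI)}\varphi_\lambda(\omega)^2 .\tag{3}$$

Choose
$$z=\frac t\lambda,\qquad b_0=\frac{(1-z^2)_+}{z^2(1+z^2)},\qquad b=b_0+\gamma,\qquad a=\frac{\lambda^2}{bd}.$$
Then $\mathbf 1_{\mathbb B_t}(\omega)\le e^{bdz^2/2}e^{-|\omega|^2/(2a)}$ and $(2\pi a)^{d/2}\le C^d\operatorname{vol}\mathbb B_t$. Using (3) and polar coordinates with $r=|\omega|/\lambda$,
$$\overline\Gamma(t)\le C^d\delta+Cd^5z^{-d}e^{bdz^2/2}\int_0^\infty\frac{r^{d-1}e^{-bdr^2/2}}{(1+r^2)^{d+1}}\,dr .$$

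The integral is at most $(\max H)^{d-1}$, where $H(r)=re^{-b_0r^2/2}/(1+r^2)$. The function
$$r(\log H)'(r)=\frac{1-r^2}{1+r^2}-b_0r^2$$
is decreasing and vanishes at $r=\min\{z,1\}$, so this point maximizes $H$. Substituting it gives
$$\overline\Gamma(t)\le C^d\delta+Cd^5e^{\gamma dz^2/2}\,\Psi(z)^{-d}.$$
The first term is negligible in Regime II. As $\gamma\to0$ we have $\lambda\to\varepsilon$. So for small $\gamma$, $e^{-\gamma z^2/2}\Psi(z)\ge\Psi(v)$ for all $t\in[t_0,t_1]$. ∎

## 5 Lower bound on the number of clients

To use Theorem 4.3, we build two populations that differ only at high frequencies along one direction.

A protocol remains private when restricted to an affine subspace. In Regime I we may therefore assume $d\le\ell^2$ in all lower bounds. Every fixed power of $d$ is then $e^{o(m)}$ in both regimes.

Write $\mathrm{Hel}^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ for two laws $P_\pm$. By Cauchy–Schwarz, every statistic $T$ satisfies
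$$(\mathbb E_+T-\mathbb E_-T)^2\le2(\mathbb E_+T^2+\mathbb E_-T^2)\,\mathrm{Hel}^2.\tag{4}$$

**Lemma 5.1 (Indistinguishable populations).** Fix bounded, rapidly decaying probability densities $\nu_\pm$ on $\mathbb R$ with $h=\nu_+-\nu_-\in\mathcal H_\tau$. Fix $0<v<B\tau/\varepsilon$. For every one-shot protocol there are $\beta$ with $B/2\le|\beta|\le B$ and laws $P_\pm$ on $\mathbb R^d$ such that:

(i) The transcripts of $K$ i.i.d. samples from $P_+$ and from $P_-$ satisfy $\mathrm{Hel}^2\le Ke^{-\mathcal E(v)+o(m)}$.

(ii) Under $P_\pm$, the law of $\langle\beta,x\rangle$ is within Wasserstein-1 distance $O(d^{-1/2})$ of $\nu_\pm$.

(iii) $P_\pm$ is invariant under orthogonal maps that fix $\beta$, and $\mathbb E_\pm|x|^2\le Cd^{5/2}$.

*Proof.* Add $\mathcal N(0,I/d^2)$ to the input of each release. The new releases are private. Their output laws are mutually absolutely continuous, so they have densities. It suffices to treat these releases, because moving the added noise into $P_\pm$ preserves (ii) and (iii).

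Let $\hat h$ be supported in $[-\tau_1,\tau_1]$, with $\tau_1>\tau$. Take $\gamma$ from Theorem 4.3 for the interval $[B\tau,B\tau_1]$. For $B/2\le|\beta|\le B$, let $\mu$ be the density of $\langle\beta,X\rangle$ when $X\sim\pi_\gamma$. It is a mixture of centered Gaussians with variance $|\beta|^2\Xi/\gamma^2$. We have $\mathbb E\Xi=d+1$ and $\mathbb E\Xi^{-3/2}/\mathbb E\Xi^{-1/2}=1/(d-2)$. Therefore
$$\mu(0)\ge\frac c{\sqrt d},\qquad 0\le1-\frac{\mu(s)}{\mu(0)}\le\frac{Cs^2}d,\qquad\int|s|\,\mu(s)\,ds\le C\sqrt d .\tag{5}$$

Define
$$\frac{dP_\pm}{d\pi_\gamma}(x)=\Big(1-\frac1d\Big)\frac{\nu_\pm(\langle\beta,x\rangle)}{\mu(0)}+c_\pm ,$$
where $c_\pm$ makes the total mass one. By (5), $1/d\le c_\pm\le C/d$. The density ratio depends only on $\langle\beta,x\rangle$ and is at most $C\sqrt d$. Since $\mathbb E|X|^2\le Cd^2$, this proves (iii).

Under $P_\pm$, the density of $\langle\beta,x\rangle$ is $(1-1/d)\nu_\pm\mu/\mu(0)+c_\pm\mu$. By (5), it differs from $\nu_\pm$ by $O(d^{-1/2})$ in $L^1(|s|\,ds)$. This proves (ii).

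For (i), take as reference the law of client $i$'s message $W_i$ when $X\sim\pi_\gamma$. The two message laws have densities $\mathbb E[(dP_\pm/d\pi_\gamma)(X)\mid W_i]\ge1/d$. Their difference is $(1-1/d)/\mu(0)$ times the centered version of $\mathbb E[h(\langle\beta,X\rangle)\mid W_i]$. Fourier inversion and Cauchy–Schwarz give
$$\mathrm{Hel}_i^2\le\frac d{\mu(0)^2}\,\mathbb E\big(\mathbb E[h(\langle\beta,X\rangle)\mid W_i]\big)^2\le Cd^2\int|\hat h(s)|\,\Gamma_i(s\beta)\,ds .$$
The messages are independent given the seed, so $\mathrm{Hel}^2\le\sum_i\mathrm{Hel}_i^2$.

If $\beta$ is uniform on $\mathbb B_B$, then $s\beta$ is uniform on $\mathbb B_{|s|B}$. By Theorem 4.3, the sum over $i$ of the right-hand sides has mean at most $Ke^{-\mathcal E(v)+o(m)}$. At least half of the ball has $|\beta|\ge B/2$, so some such $\beta$ satisfies (i). ∎

*Proof of Theorem 3.1(b).* Take $h$ from Lemma 2.3, and let $\nu_\pm$ be its positive and negative parts. Apply Lemma 5.1. Accuracy and (ii) give
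$$\mathbb E_+\widehat F_\beta-\mathbb E_-\widehat F_\beta\ge\int fh-2\eta-o(1)\ge c>0 .$$
Accuracy and (iii) give $\mathbb E_\pm\widehat F_\beta^2\le Cd^{5/2}$. Thus $\mathrm{Hel}^2\ge cd^{-5/2}$ by (4), and (i) gives $\log K\ge\mathcal E(v)-o(m)$. Let $v\uparrow u$. ∎

## 6 Gradients and learning

We return to the property proved in [VRHD26]. Say that a release gives *unbiased gradients of $L$ with variance factor $V$* if there are statistics $G_\beta$ of the message such that, for all $x\in\mathbb R^d$ and $\beta\in\mathbb B_B$,
$$\mathbb E_xG_\beta=L'(\langle\beta,x\rangle)\,x,\qquad\mathbb E_x|G_\beta-\mathbb E_xG_\beta|^2\le V(1+|x|^2).$$
For the squared loss with a bounded label, the variance formula of [VRHD26] gives $V=O(d\ell^2)$.

**Theorem 6.1 (Unbiased gradients).** Let $L$ be convex, Lipschitz and not of finite bandwidth. This includes the logistic, hinge, Huber and absolute losses. In Regime I, the least variance factor of a private release is $\delta^{-1+o(1)}$. In Regime II, it satisfies $V^{1/d}\to\infty$.

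*Proof.* Sending $x$ with probability $\delta$ and reweighting by $1/\delta$ gives $V\le\|L'\|_\infty^2/\delta$.

For the lower bound, fix any $v>0$ and any $\tau>\varepsilon v/B$. The function $L'$ is not of finite bandwidth, so some $h\in\mathcal H_\tau$ has $\|h\|_1=2$ and $\int L'h>0$. Set the last coordinate of $x$ to $1$. Apply Lemma 5.1 in the other coordinates, with $K=1$ and with $\nu_\pm$ the positive and negative parts of $h$.

The last coordinate $T$ of $G_\beta$ is unbiased for $L'(\langle\beta,x\rangle)$. Since $L'$ is bounded and almost everywhere continuous, (ii) gives $\mathbb E_+T-\mathbb E_-T\to\int L'h$. By (iii), $\mathbb E_\pm T^2\le(1+V)e^{o(m)}$. Now (4) and (i) give $\log(1+V)\ge\mathcal E(v)-o(m)$, and $v$ was arbitrary. ∎

The obstruction remains when the server only has to output a good model. For labels $y\in\{\pm1\}$, define the risk $\mathcal R(\beta)=\mathbb E\,L(y\langle\beta,x\rangle)$. Releases may depend on the public label.

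**Theorem 6.2 (One-shot learning).** Let $L(s)=\log(1+e^{-s})$ or $L(s)=(1-s)_+$. For every $v>0$ there is $\alpha>0$, independent of $d$ and $\delta$, with the following property. Suppose that, for i.i.d. data from every law with $\mathbb E|x|^2\le d^3$, a one-shot protocol outputs $\hat\beta\in\mathbb B_B$ with
$$\mathbb E\mathcal R(\hat\beta)\le\min_{\mathbb B_B}\mathcal R+\alpha.$$
Then $\log K\ge\mathcal E(v)-o(m)$. In particular, the choice $v=1$ gives $K\ge\delta^{-1+o(1)}$ in Regime I and $K\ge2^{d-o(d)}$ in Regime II.

*Proof.* Fix $\tau>\varepsilon v/B$ and put $\psi(s)=sL'(s/2)$. This function has no entire extension, so some $h\in\mathcal H_\tau$ has $\int\psi h>0$. It also takes both signs, so some bounded, compactly supported $a_0\ge0$ has $\int\psi\,(|h|+a_0)=0$. Rescale $h$ and $a_0$ by a common factor so that $\nu_\pm=|h|+a_0\pm h/2$ are probability densities.

The convex functions $R_\pm(b)=\int L(bs)\nu_\pm(s)\,ds$ satisfy $R_\pm'(1/2)=\pm\frac12\int\psi h$. Hence there is $c>0$ such that
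$$R_+(b)\ge\min_{[0,1]}R_++c\quad(b\ge\tfrac12),\qquad R_-(b)\ge\min_{[0,1]}R_-+c\quad(b\le\tfrac12).$$

Let $y$ be a uniform sign and $x=yx'$, with $x'$ independent of $y$. The label and message together form a private release of $x'$. Apply Lemma 5.1 to these releases, and put $\hat b=\langle\hat\beta,\beta\rangle/|\beta|^2\in[-2,2]$.

By the symmetry in (iii) and Jensen's inequality, $\mathcal R(\hat\beta)\ge\mathcal R(\hat b\beta)$. By (ii), $\mathcal R(b\beta)=R_\pm(b)+o(1)$ uniformly for $|b|\le2$. The excess risk is therefore at least $c-o(1)$ when $\hat b\ge1/2$ under $P_+$, and when $\hat b<1/2$ under $P_-$.

Take $\alpha=c/4$. By Markov's inequality, each of these events eventually has probability at most $1/3$. The two transcripts are then at total variation distance at least $1/3$, so $\mathrm{Hel}^2\ge1/9$. Part (i) completes the proof. ∎

### 6.1 Interpretation

Sending raw samples with probability $\delta$ and running projected stochastic gradient descent [NJLS09] solves this learning problem with $O(d^3/\delta)$ clients. So when $\log d\ll\ell\ll d$, its one-shot complexity is exactly $\delta^{-1+o(1)}$.

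With interaction, $O(d^3)$ clients suffice even for $\delta=0$. Given the current model, a fresh client sends $x$ plus noise from $\pi_{\varepsilon/2}$. It also sends $yL'(y\langle\beta,x\rangle)$ plus independent Laplace noise of scale $2/\varepsilon$. The product is an unbiased gradient with second moment $O(d^3)$.

## 7 Privacy accounting

The accounting in [VRHD26] uses zCDP, which rules out sending raw samples. Under that definition Gaussian noise has the optimal exponent at every fixed bandwidth.

**Corollary 7.1.** Require each release to be $\rho$-zCDP for the adjacency of Definition 2.1. Let $\sigma^2=1/(2\rho)\to\infty$ with $\sigma^2=o(d)$. For all but countably many $\eta$,
$$\log K^*=(B^2\tau_\eta^2+o(1))\,\sigma^2 .$$

*Proof.* The upper bound is Lemma 3.2(i). For the lower bound, let $0<\tau<\tau_\eta$ and $\varepsilon=2B\tau$. Each release is private with
$$\ell=\frac{(\varepsilon-\rho)^2}{4\rho}=(2+o(1))B^2\tau^2\sigma^2.$$
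Apply Theorem 3.1(b) in Regime I with $u=1/2$, and let $\tau\uparrow\tau_\eta$. ∎

The lower bound also covers the multi-round protocol of [VRHD26]. The server can generate the hidden-phase cosines itself. That transcript is therefore a post-processing of independent Gaussian releases, which could all be sent at once within the same total budget.

## 8 Parameters

The loss and the accuracy enter the exponent only through $\tau_\eta$, so examples follow from classical approximation theory.

- **Squared loss.** Its derivative is affine, so $\tau_\eta=0$ and the exponent vanishes.
- **Cosine features.** For $f=\cos$ and $\eta<1$, we have $\tau_\eta=1$. The transitions occur at $B=\varepsilon/\sqrt2$ in Regime I and at $B=\varepsilon$ in Regime II.
- **Hinge loss.** Here $A_\tau(f)=\mathfrak b/(2\tau)$, where $\mathfrak b=A_1(|\cdot|)=0.2801\ldots$ is Bernstein's constant [Lub07]. For $\delta=0$ and $\eta\le\mathfrak bB/(2\varepsilon)$,
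$$K^*=\Big(\frac{\mathfrak bB}{\varepsilon\eta}\Big)^{d+o(d)}.$$

Two questions remain open. We have not determined the exact exponent when $\ell$ is proportional to $d$. Also, our hard populations have feature norms polynomial in $d$. An a priori bound on the features can make the problem easier, as [ZMW17] shows, and we have not determined how the exponent depends on that bound.

## References

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[CABP13] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.

[DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

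[DMPT26] J. Dufraiche, P. Mangold, M. Perrot, M. Tommasi. Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436.

[ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[GV16] Q. Geng, P. Viswanath. The optimal noise-adding mechanism in differential privacy. IEEE Trans. Inf. Theory, 2016.

[LL01] E. Lieb, M. Loss. *Analysis*, 2nd ed. AMS, 2001.

[Lub07] D. Lubinsky. On the Bernstein constants of polynomial approximation. Constr. Approx., 2007.

[MDA26] J. Melbourne, M. Diaz, S. Asoodeh. Optimality of staircase mechanisms for vector queries under differential privacy. Preprint, 2026.

[NJLS09] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

[RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

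[SC90] L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. Statistics, 1990.

[Ste89] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist. Theory Methods, 1989.

[VRHD26] P. Vepakomma, A. Reisizadeh, S. Horváth, M. Dahleh. Modulated learning for private and distributed regression with just a single sample per client device. arXiv:2605.07233.

[WBP26] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.

[ZMW17] K. Zheng, W. Mou, L. Wang. Collect at once, use effectively: making non-interactive locally private learning possible. ICML, 2017.
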